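# OWN-TRAJECTORY AUDITS OF VIRTUAL-QUEUE ROUTING: A FINITE-EXCHANGE DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controller that prices resources reacts to its own past consumption, so its value depends on the whole trace. We study how accurately $n$ audited rounds determine that value for the virtual-queue controller (dual gradient descent) with stepsize $\eta$ and horizon $T$. Inputs are bounded, fixed in advance, and otherwise adversarial. We assume a bounded queue, but no stationarity or mixing.

The answer depends on the *exchange directions*: the directions of differences between pressure vectors offered in the same round. Let $C/T\le\eta\le c$ and $n\le T/4$, with constants depending on the direction set and the queue bound. For a finite direction set, the minimax error is $\widetilde\Theta(n^{-1/2}+\eta)$ at every horizon. This covers one resource and every fixed network with fixed edge consumptions. The bound fails for every infinite direction set. If the set contains an arc, the error is $\Theta(\min\{1,\eta T/\sqrt n\})$. Thus, with two resources and $\eta=T^{-1/2}$, auditing a quarter of the trace can leave constant error. The same lower bound holds on two parallel edges for every smooth, strictly increasing, nonlinear price curve that starts at zero. The finite-direction upper bound rests on a pathwise state-alignment certificate.

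## 1 INTRODUCTION

An operator who wants to evaluate a routing rule usually has a trace produced by some other rule. Anonymous (2027) separates three kinds of evidence in such a trace: executed outcomes (L0), validated candidate values on visited states (L1), and reconstructed counterfactual trajectories (L2). The reward that the new rule would have earned is an L2 quantity. A complete record and known dynamics allow exact replay, but validation is costly and live trials receive only part of the traffic. This raises a quantitative question: *how many rounds must be audited to learn what a controller earns on its own trajectory?*

For a stateless rule, $n$ random rounds give error $n^{-1/2}$. For a rule that prices resources, each unaudited round perturbs later prices, and the perturbation need not decay. Anonymous (2027, Proposition 3) isolates this effect as a state-alignment charge and leaves its size to be measured by replay or a model. General evaluation methods control it through mixing, bounded carryover, or independent arrivals. Adversarial traces have none of these properties.

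We answer the question for that paper's controller, CVQ-Routing, when reward and pressure coefficients do not depend on inventory. Consider two copies of the controller with different prices. Whenever they choose different routes, their price gap moves toward the hyperplane orthogonal to the exchanged pressure.

With finitely many such hyperplanes, the gap can travel only a bounded total distance, apart from stepsize-scale oscillations. That distance controls the reward difference, even if the gap itself persists forever. With an arc of directions, an adversary can turn the gap at one price level and turn it back at another. One copy then earns more in every cycle.

**Contributions.** **(i)** For bounded queues, we prove that a horizon-free audit with error $\widetilde O(n^{-1/2}+\eta)$ exists exactly when the direction set is finite. We give matching rates for finite sets, up to logarithms, and for sets containing an arc. **(ii)** On two parallel edges, we show that among smooth, strictly increasing price curves starting at zero, only the linear ones admit such an audit. **(iii)** For finite direction sets, we prove an alignment certificate. It converts logged approximation charges into an L2 guarantee and validates budget-split trials under adversarial traffic.

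## 2 RELATED WORK

Three lines of work bear on the problem: (1) guarantees for virtual queues, (2) evaluation of stateful policies, and (3) sensitivity of projection dynamics.

**(1) Virtual queues and comparator benchmarks.** The controller is the drift-plus-penalty method of Neely (2010) and the Euclidean case of dual mirror descent (Balseiro et al., 2023). Its adversarial guarantees compare it with restricted benchmarks (Braverman et al., 2025; Anonymous, 2027). Such guarantees bound its reward from below. They do not locate that reward, since the controller can exceed the benchmark by a linear amount.

**(2) Evaluation under carryover.** Uehara et al. (2026) survey off-policy evaluation. Kallus & Zhou (2022) treat inventory states with independent exogenous arrivals. Switchback analyses allow nonstationary outcomes under bounded carryover (Bojinov et al., 2023) or geometric mixing (Hu & Wager, 2022). Budget-split experiments give a fraction of the resources to a fraction of the traffic (Liu et al., 2021). We know of no earlier minimax rate for evaluating a virtual queue on adversarial inputs. Our estimator uses the multilevel Monte Carlo principle (Giles, 2008).

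**(3) Projections and sensitivity.** The closest technical work concerns states. Dupuis & Ishii (1991) prove Lipschitz continuity of polyhedral Skorokhod maps using an invariant convex body, an idea we borrow. Sharifnassab et al. (2020) bound the sensitivity of the subgradient flow of a fixed convex function with finitely many affine pieces. Sharifnassab & Golestani (2019) show that this can fail with infinitely many pieces. Our Lemma 1 restates the absolute convergence of projection sequences (Güntürk & Thao, 2019; see also Meshulam, 1996). Appendix D uses a recursion familiar from stability analysis (Bassily et al., 2020). Our additions are control of the *reward* under changing menus, the near-optimal audit, and lower bounds against all auditors.

## 3 AUDITED INFORMATION AND THE EVALUATION FRONTIER

### 3.1 Menus and Exchange Directions

Round $t$ offers a finite nonempty *menu* $\mathcal M_t$ of pairs $(r,g)$. Here $r\in[0,1]$ is a reward and $g\in\mathbb R^K$ is a pressure with Euclidean norm $\|g\|\le1$. The menus are fixed before play. Exact CVQ starts from $\lambda_1=0$ and follows

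$$
(r_t,g_t)\in\arg\max_{(r,g)\in\mathcal M_t}\{r-\lambda_t^\top g\},
\qquad
\lambda_{t+1}=[\lambda_t+\eta g_t]_+ .
\tag{1}
$$

Ties are broken in a fixed order. We call $r-\lambda^\top g$ the *score* at price $\lambda$. The own-trajectory value is $\bar V=T^{-1}\sum_t r_t$.

**Definition 1 (Exchange directions).** *Let $\mathcal U=-\mathcal U$ be a nonempty set of unit vectors, and let $\Lambda\ge1$. An instance has exchanges in $\mathcal U$ if the difference of any two pressures in one menu is a multiple of a vector in $\mathcal U$. It is admissible if, in addition, the run (1) satisfies $\|\lambda_t\|\le\Lambda$ for all $t\le T+1$.*

Rewards, availability, and common shifts such as replenishment remain arbitrary. For $K=1$, every instance has exchanges in $\{-1,1\}$. If $\eta\le1$ and every menu has a fallback with $g\preceq-\sigma\mathbf 1$, one may take $\Lambda=1+3/(2\sigma)$ (Anonymous, 2027, Corollary 1).

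**Example 1 (Endogenous feasibility).** Consider a network with $K$ edges, fixed consumptions $\nu_e>0$, and capacity $\bar q\ge2\max_e\nu_e$. Inventories start full. A route with incidence vector $x$ has pressure $\operatorname{diag}(\nu)x-a_t$, where $a_t\succeq0$ is replenishment. The fallback $x=0$ is always offered. Choose units so that pressures have norm at most one, and take $\eta=1/\min_e\nu_e(\bar q-\nu_e)$.

The inventory recursion and (1) then give $\lambda_t=\eta(\bar q\mathbf 1-q_t)$. If $q_{e,t}<\nu_e$, then $\lambda_{e,t}\nu_e>1$, so every route through $e$ scores below fallback. Hence (1) coincides with optimization over the controller's own feasible set. There are finitely many exchange directions, and the queue bound does not depend on $\bar q$ or $T$.

### 3.2 The Audit Game and Its Dichotomy

**Definition 2 (Minimax audit error).** *An auditor knows $T,\eta,\mathcal U,\Lambda$. It selects at most $n$ rounds, possibly at random and adaptively, observes their menus, and returns $\widehat V$. Define*

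$$
\mathfrak E=\inf_{\text{auditors}}\ \sup_{\text{admissible instances}}\mathbb E|\widehat V-\bar V|.
$$

An audit thus supplies one round's coefficients for the whole catalog, including routes that the logging controller lacked the stock to use. Throughout, $c$ and $C$ denote positive constants depending only on $\mathcal U$, $K$, and $\Lambda$.

**Theorem 1 (Finite-exchange dichotomy).** *Let $C/T\le\eta\le c$ and $1\le n\le T/4$.*

**(a)** *If $\mathcal U$ is finite, then*
$$
c\,(n^{-1/2}+\eta)\le\mathfrak E\le C\,(n^{-1/2}+\eta)\log^3(2n).
$$
*The upper bound holds for all $n\ge1$ and $1/T\le\eta\le1$.*

**(b)** *If $\mathcal U$ contains an arc, meaning a nonconstant continuous curve, then*
$$
c\min\{1,\eta T/\sqrt n\}\le\mathfrak E\le C\min\{1,\eta T/\sqrt n\}.
$$
*The upper bound holds for every $\mathcal U$.*

**(c)** *If $\mathcal U$ is infinite, the upper bound in (a) fails. For infinitely many $T$, the choice $\eta=T^{-1/2}$ and $n=T/4$ gives $\mathfrak E\ge cT^{-1/4}$.*

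The proof is in Appendices C–E. Every infinite semialgebraic set contains an arc, so (a) and (b) cover all semialgebraic direction sets. In Example 1, the error is $\widetilde O(n^{-1/2}+1/\bar q)$ however long the trace is.

Against comparators with repayment window $W$, the order-optimal stepsize of Anonymous (2027) is $\eta=(WT)^{-1/2}$. For $W\le cT$, the two audit rates become

$$
\widetilde\Theta(n^{-1/2})
\qquad\text{and}\qquad
\Theta\Big(\min\big\{1,\sqrt{T/(Wn)}\big\}\Big).
$$

The first depends on the total number of audits, and the second on the number of audits *per window*. The lower-bound instances are unaffected by adding a strict fallback. In that paper's normalized setting with fixed menus, the first rate therefore applies at $K=1$ and the second at $K=2$.

### 3.3 Nonlinear Prices

Many routing rules use nonlinear prices, such as the exponential prices of Awerbuch et al. (1993). For these rules, finitely many exchange directions do not suffice.

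Take two parallel edges. Each menu contains the fallback $(0,-a_t)$ and a pair $(r_{e,t},\frac12\mathbf e_e-a_t)$ for each available edge $e$. Here $\mathbf e_e$ is a coordinate vector and $a_t\in[0,2/3]^2$. Keep the update in (1), but use the score $r-\sum_e\psi(\lambda_e)g_e$. Let $\mathfrak E_\psi$ be the minimax audit error over instances whose run stays in $[0,1]^2$.

**Theorem 2 (Linear prices are necessary).** *Let $\psi:[0,1]\to[0,1]$ be continuously differentiable and strictly increasing, with $\psi(0)=0$. Let $C/T\le\eta\le c$ and $1\le n\le T/4$, with constants depending on $\psi$. If $\psi$ is linear, the upper bound of Theorem 1(a) holds. Otherwise,*
$$
\mathfrak E_\psi\ge c\min\{1,\eta T/\sqrt n\}.
$$

The proof is in Appendix F.

## 4 FROM AN ALIGNMENT CERTIFICATE TO AN AUDIT

### 4.1 A Pathwise Certificate

In this section, $\mathcal U$ is finite and $1/T\le\eta\le1$. Let $\mathcal U^+$ consist of $\mathcal U$ and the signed coordinate vectors. Write $P_uy=y-(u^\top y)u$.

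**Lemma 1 (Exchange norm).** *There are a norm $\Phi$ and a constant $\Gamma\ge1$ such that, for all $y$ and all $u\in\mathcal U^+$,*
$$
\|y\|\le\Phi(y)\le\Gamma\|y\|,
\qquad
\Phi(P_uy)+|u^\top y|\le\Phi(y).
\tag{2}
$$

Now consider two runs on rounds $i,\dots,j-1$, started from arbitrary nonnegative prices. The first follows (1). The second chooses $(r'_t,g'_t)\in\mathcal M_t$ whose score at $\lambda'_t$ is within $\zeta_t$ of the maximum. It updates by $\lambda'_{t+1}=[\lambda'_t+s_tg'_t]_+$ with arbitrary steps $s_t\ge0$. Put

$$
d_t=\lambda'_t-\lambda_t,
\qquad
E_t=\sum_{i\le\tau<t}(s_\tau-\eta)g'_\tau,
\qquad
Z=\sum_{i\le t<j}\zeta_t .
$$

**Theorem 3 (State-alignment certificate).** *Suppose the exchanges lie in the finite set $\mathcal U$. For every $\kappa\ge4(\eta+\max_{i\le t\le j}\|E_t\|)$,*
$$
\mathcal A:=\Phi(d_i)-\Phi(d_j)+2\Gamma^2\kappa+\frac{4\Gamma\eta Z}{\kappa}\ \ge\ 0.
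\tag{3}
$$
*If both runs have price norm at most $R$, and both $\eta(j-i)$ and $\sum_ts_t$ are at most $S$, then*
$$
\eta\,\Big|\sum_{i\le t<j}(r'_t-r_t)\Big|
\le R\mathcal A+2\Gamma\kappa(R+S)+\eta Z.
\tag{4}
$$

The price gap enters only through its *decrease*. A persistent gap therefore costs nothing, which is why no mixing assumption is needed. Appendix B proves the theorem and the next two corollaries.

### 4.2 Two Own-Trajectory Guarantees

**Corollary 1 (An L2 guarantee from L1 charges).** *Suppose the exchanges lie in a finite set. Let a deployed CVQ start from zero, use stepsize $\eta$, and choose actions with average score loss $\bar\zeta$. If its queue and that of exact CVQ are bounded by $\Lambda$, its average reward $\bar V'$ satisfies*
$$
|\bar V'-\bar V|\le C\big(\sqrt{\bar\zeta}+\eta\big).
$$

The approximation charges logged by Anonymous (2027) bound the score loss on the realized candidate set. In Example 1, that set always contains a maximizer over the full menu. The log therefore certifies the value of exact CVQ on its own trajectory, even though it omits routes that exact CVQ may have used.

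**Corollary 2 (Budget-split trials).** *Suppose the exchanges lie in a finite set. Send each round independently, with probability $p\ge\eta$, to a copy of exact CVQ with stepsize $\eta/p$. Let $\widehat V$ be its total reward divided by $pT$. If both queues are always bounded by $\Lambda$, then*
$$
\mathbb E|\widehat V-\bar V|\le C\sqrt{\eta/p}.
$$

This estimate uses only executed rewards. At $\eta=T^{-1/2}$, any fixed share of traffic gives a consistent estimate. With an arc of exchange directions, Theorem 1(b) rules out uniform consistency for every fixed share below one quarter.

### 4.3 The Multilevel Audit

Reaching the rate $n^{-1/2}$ requires nonuniform auditing. Divide time into *cells* of $\lceil1/\eta\rceil$ rounds. Pad the trace with menus $\{(0,0)\}$ to the smallest possible number $2^H$ of complete cells. This at most doubles the horizon. Arrange the cells as the leaves of a binary tree. A node $v$ of height $h$ contains $|v|$ rounds, where $2^h\le\eta|v|\le2^{h+1}$.

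Fix an integer $J\ge1$ with $2^{-J}\ge\eta$. The procedure $\mathrm{Replay}(v,\mu,\epsilon)$ sets $k=\lceil CJ\epsilon^{-2}\rceil$ and $p=\min\{1,k/|v|\}$. It audits each round of $v$ independently with probability $p$. It runs CVQ on those rounds from price $\mu$ with stepsize $\eta/p$. It returns the final price and the collected reward divided by $p|v|$. It aborts rather than exceed $2k$ audits.

For $0\le\ell\le J$, the *level-$\ell$ track* assigns a start price $\mu_v$ and an end price $\mu_v^+$ to each node of height at most $\min\{\ell,H\}$:

- The highest of these nodes start from zero.
- A left child inherits its parent's start price. A right child starts from its sibling's end price.
- The end price comes from $\mathrm{Replay}(v,\mu_v,2^{-\ell})$. At a cell $b$, the same call supplies a reward estimate $Y_b^\ell$, except that we set $Y_b^0=0$.

Values are computed only when needed and are then stored. For two tracks of accuracy $\epsilon$, give a node of height $h$ the weight

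$$
w_v=\Phi(\mu_v-\mu'_v)-\Phi(\mu_v^+-\mu_v'^+)+112\,\Gamma^2\epsilon\,2^h(h+2).
\tag{5}
$$

By Theorem 3, the tracks can disagree substantially about reward only where their price gap shrinks. The weights direct audits to those places.

**Algorithm 1** Multilevel own-trajectory audit

1. For each $\ell=1,\dots,J$, repeat steps 2–4 independently $4^{J-\ell}$ times.
2. Draw a uniform node of height $h=\min\{\ell-1,H\}$.
3. Descend to a cell $b$, choosing children in proportion to (5) for levels $\ell$ and $\ell-1$, with $\epsilon=2^{1-\ell}$. Let $P$ be the product of the descent probabilities.
4. Record $(Y_b^\ell-Y_b^{\ell-1})/(2^hP)$.
5. Average the records within each level and add the averages. Rescale for padding and clip to $[0,1]$. Return zero if a call aborts or a weight is nonpositive.

Appendix C shows that this uses $O(J^34^J)$ audits and has expected error $O(J^{3/2}2^{-J})$.

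## 5 DISCUSSION AND CONCLUSION

For a bounded virtual queue with finitely many exchange directions, own-trajectory evaluation costs almost as little as estimating a mean, down to an error floor of order $\eta$. Continuously varying exchange ratios or curved prices can make a linear number of audits insufficient. Controllers with similar regret guarantees can therefore differ greatly in how well they can be evaluated.

The upper bounds require coefficients that do not depend on inventory. They do not cover the reserve-exposure coordinate in the experiments of Anonymous (2027). The constant $\Gamma$ is at most $K^2+1$ when each route uses one unit of a single resource, but our general bound on it is very large. Its best dependence on the network, the logarithmic factors, and exact rates for infinite direction sets without arcs remain open.

# APPENDIX

## A PROOF MAP AND THE EXCHANGE NORM

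Lemma 1 yields the certificate in Appendix B, which yields the finite-direction upper bound in Appendix C. Appendix D proves the general upper bound independently. Appendices E and F prove the lower bounds by hiding a price offset and converting it into reward.

**Proof of Lemma 1.** A *projection path* is a finite sequence $y_0=y$, $y_i=P_{u_i}y_{i-1}$ with $u_i\in\mathcal U^+$. Let $\Phi(y)$ be the supremum, over such paths, of the Euclidean length plus the norm of the endpoint.

For a fixed sequence of directions, this expression is a seminorm in $y$. The empty path gives $\Phi(y)\ge\|y\|$. Prefixing a step gives the last inequality of (2). It remains to bound path lengths.

Let $\alpha\in(0,1]$ be the least positive distance from a vector of $\mathcal U^+$ to a subspace spanned by a subset of $\mathcal U^+$. Define $\gamma_k\in[0,1)$ by $1-\gamma_k^2=(\alpha^2/16)^k$. We claim that if the directions of a path span a $k$-dimensional space $X$ and $y\in X$, its endpoint has norm at most $\gamma_k\|y\|$.

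The case $k=0$ is trivial. Since projections do not increase norms, we may stop at the first direction $u$ that completes the span. The earlier directions span a hyperplane $X'$ of $X$. Take $\|y\|=1$ and write $y=y'+y''$, with $y'\in X'$ and $y''\perp X'$. The earlier steps leave $y''$ fixed.

- If $\|y'\|\ge\alpha/4$, those steps reduce the squared norm by at least $(1-\gamma_{k-1}^2)\alpha^2/16$, by induction.
- Otherwise $\|y''\|\ge3/4$. The last step then has length at least $\alpha\|y''\|-\|y'\|\ge\alpha/2$, and it reduces the squared norm by at least $\alpha^2/4$.

This proves the claim.

Let $L_k$ be the supremum of path lengths when $\|y\|\le1$ and the directions span at most $k$ dimensions. Thus $L_0=0$. For a path spanning a $k$-dimensional space $X$, discard the fixed component orthogonal to $X$. Cut the path into consecutive minimal segments spanning $X$, followed by a remainder.

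Each piece has length at most $L_{k-1}+1$ times its starting norm. Each complete segment contracts the norm by $\gamma_k$. Hence $L_k\le(L_{k-1}+1)/(1-\gamma_k)$, and $\Gamma=L_K+1$ works. □

If each route uses one unit of a single resource, an explicit choice is

$$
\Phi(y)=\|y\|+\sum_i|y_i|+\sum_{i<j}\frac{|y_i-y_j|+|y_i+y_j|}{\sqrt2}.
$$

For each relevant $u$, the function $\Phi(y)-|u^\top y|$ is convex and invariant under reflection in $u^\perp$. This gives (2) with $\Gamma=K^2+1$.

## B PROOF OF THE STATE-ALIGNMENT CERTIFICATE

**An invariant body.** Let $Q=\{z:z^\top y\le\Phi(y)\text{ for all }y\}$. This set is convex, contains zero, and has Euclidean radius at most $\Gamma$. If $z\in Q$ and $u\in\mathcal U^+$, then $P_uz-u\in Q$, because

$$
(P_uz-u)^\top y\le\Phi(P_uy)+|u^\top y|\le\Phi(y).
$$

**Splitting one move.** Suppose $x=y+\kappa z$ with $z\in Q$. Let $u\in\mathcal U^+$ and $h\ge0$ satisfy $u^\top x-h\ge-\kappa$. Then there are $\tilde y$ and $\tilde z\in Q$ with

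$$
x-hu=\tilde y+\kappa\tilde z,
\qquad
\|\tilde y-y\|\le\Phi(y)-\Phi(\tilde y).
\tag{6}
$$

To see this, interpolate linearly from $(y,z)$ to $(P_uy,P_uz-u)$. The represented point traverses the segment from $x$ to $P_ux-\kappa u$, which contains $x-hu$. At interpolation parameter $\theta$, the first component has moved by $\theta|u^\top y|$. By convexity and (2), its $\Phi$-norm has fallen by at least that amount.

**Proof of Theorem 3.** Put $\Delta_t=g'_t-g_t$. The two choice rules give

$$
\lambda_t'^\top\Delta_t-\zeta_t\le r'_t-r_t\le\lambda_t^\top\Delta_t,
\qquad\text{so}\qquad
d_t^\top\Delta_t\le\zeta_t.
\tag{7}
$$

Set $x_t=d_t-E_t$. We construct representations $x_t=y_t+\kappa z_t$ with $z_t\in Q$, starting from $y_i=d_i$ and $z_i=0$.

Before positive parts are taken, round $t$ adds $\eta\Delta_t$ to $x_t$. Write $\eta\Delta_t=-hu$ with $u\in\mathcal U$ and $0\le h\le2\eta$.

- If $u^\top d_t\ge-\kappa/2$, then $u^\top x_t-h\ge-\kappa/2-\|E_t\|-2\eta\ge-\kappa$. Apply (6).
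- Otherwise (7) gives $h\le2\eta\zeta_t/\kappa$. Assign the whole move to $y$. The inequality in (6) then holds with an extra term $(\Gamma+1)h\le4\Gamma\eta\zeta_t/\kappa$.

Taking positive parts next moves each coordinate of the price gap toward zero without crossing it. Each such move has the form $-hu$ for a signed coordinate vector $u$. Afterward, the $u$-coordinate of $x$ is at least $-\|E_{t+1}\|\ge-\kappa$. Thus (6) applies again.

Summing over all moves gives

$$
\sum_t\|y_{t+1}-y_t\|
\le\Phi(d_i)-\Phi(y_j)+\frac{4\Gamma\eta Z}{\kappa}
\le\mathcal A.
\tag{8}
$$

The last step uses $\Phi(d_j-y_j)\le\Gamma\|\kappa z_j+E_j\|\le2\Gamma^2\kappa$. This proves (3).

For the reward bound, write $\lambda_{t+1}=\lambda_t+\eta g_t+o_t$ with $o_t\succeq0$, and define $o'_t$ likewise. Coordinatewise inspection gives $\lambda_t^\top o_t\le\|\eta g_t\|^2$ and $\lambda_t'^\top o'_t\le\|s_tg'_t\|^2$. Since $\eta\Delta_t=x_{t+1}-x_t-o'_t+o_t$, equation (7) yields

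$$
\begin{aligned}
\eta(r'_t-r_t)&\le\lambda_t^\top(x_{t+1}-x_t)+\|\eta g_t\|^2,\\
\eta(r_t-r'_t)&\le-\lambda_t'^\top(x_{t+1}-x_t)+\|s_tg'_t\|^2+\eta\zeta_t.
\end{aligned}
$$

Both $\eta g_t$ and $s_tg'_t=\eta g'_t+E_{t+1}-E_t$ have norm at most $\kappa$. The squared terms in either line therefore sum to at most $\kappa S$.

By (8), the increments of $y$ contribute at most $R\mathcal A$. Each price path has total variation at most $S$, so summation by parts bounds the contribution of $\kappa z$ by $\Gamma\kappa(R+S)$. Adding these bounds proves (4). □

**Proof of Corollary 1.** We may assume $\bar\zeta\le1$. Apply (4) on the whole horizon with $d_1=0$, $E_t=0$, $R=\Lambda$, $S=\eta T\ge1$, and $\kappa=4\eta+\sqrt{\bar\zeta}$. Divide by $\eta T$. □

**Proof of Corollary 2.** Let $\chi_t$ indicate selection of round $t$, and set $s_t=\eta\chi_t/p$. Define $(r'_t,g'_t)$ on every round as the exact choice at $\lambda'_t$. This pair is determined before $\chi_t$ is drawn.

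Apply (4) on each of the at most $2\eta T$ cells, with $\kappa=4(\eta+\max\|E_t\|)$ and $S=\max\{2,\sum s_t\}$. Doob's inequality gives $\mathbb E\kappa^2\le C\eta/p$, and $\mathbb ES^2\le C$. The $\Phi$ terms telescope to a nonpositive number. By Cauchy–Schwarz,

$$
\mathbb E\Big|\frac1T\sum_t(r'_t-r_t)\Big|\le C\sqrt{\eta/p}.
$$

The remaining error $T^{-1}\sum_t(\chi_t/p-1)r'_t$ has second moment at most $1/(pT)\le\eta/p$. □

## C UPPER BOUND FOR FINITELY MANY DIRECTIONS

Let $F_v(\mu)$ be the final price of exact CVQ on node $v$, started from $\mu$. Let $\bar r_v(\mu)$ be its average reward. Applying (3) to two exact runs gives

$$
\Phi(F_v(\mu)-F_v(\mu'))\le\Phi(\mu-\mu')+8\Gamma^2\eta.
\tag{9}
$$

Set $\Lambda_1=\Lambda+\Gamma\Lambda+32\Gamma^2$.

**Lemma 2 (Replay accuracy).** *Let $\eta\le\epsilon\le1$, and let $v$ have height $h$. With probability at least $1-8^{-J}$, Replay does not abort and returns $(\mu^+,Y)$ with*
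$$
\Phi(\mu^+-F_v(\mu))\le24\Gamma^2\epsilon2^h.
\tag{10}
$$
*On the same event, if $v$ is a cell and $\|\mu\|\le\Lambda_1$, then $|Y-\bar r_v(\mu)|\le C\epsilon$.*

*Proof.* If $p=1$, the answers are exact. Otherwise use the notation from the proof of Corollary 2. Each coordinate of $\sum_t(\chi_t-p)(g'_t,r'_t,1)$ is a martingale with increments bounded by one and predictable variation at most $k$.

Freedman's (1975) inequality bounds the probability that such a martingale ever exceeds $x$ in absolute value by $2\exp(-x^2/(2k+2x/3))$. Take $x=\epsilon k/\sqrt K$. The total failure probability is at most $2(K+2)e^{-\epsilon^2k/(3K)}\le8^{-J}$ when the constant in $k$ is large enough.

Outside this event, at most $2k$ rounds are audited and $\max\|E_t\|\le\epsilon\eta|v|\le2\epsilon2^h$. Equation (3), with initial gap zero and $\kappa=12\epsilon2^h$, gives (10). On a cell, $Y$ is within $\epsilon$ of the average of $r'_t$. Apply (4) with $S=4$ and $R=\Lambda_1+4$. □

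**Accurate tracks.** For the analysis, replace every failed Replay answer by the exact answer. Each new call uses fresh randomness. The real and modified algorithms therefore differ with probability at most $8^{-J}$ times the number of calls. We may regard all modified tracks as generated in advance, independently of the descent coins.

Their start prices have norm at most $\Lambda_1$. Indeed, at a highest node of level $\ell$, the $\Phi$-distance to the true price is at most $\Gamma\Lambda$. Passing to a left child leaves this distance unchanged. By (9) and (10), passing to a right child of height $h<\ell$ adds at most $32\Gamma^22^{h-\ell}$. These increments sum to at most $32\Gamma^2$.

Thus both conclusions of Lemma 2 hold throughout every track, including the convention $Y^0_b=0$. The true trajectory is also a track, with zero error.

**Lemma 3 (Weights).** *Consider two such tracks of accuracy $\epsilon\ge\eta$. The weights (5) are positive. They satisfy $w_{v_0}+w_{v_1}\le w_v$ for the children $v_0,v_1$ of $v$. At every cell, $|Y_b-Y'_b|\le Cw_b$.*

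*Proof.* Write $D_v=\Phi(\mu_v-\mu'_v)-\Phi(\mu_v^+-\mu_v'^+)$. Equations (9) and (10) give $D_v\ge-56\Gamma^2\epsilon2^h$. This proves positivity.

Since $F_v=F_{v_1}\circ F_{v_0}$, three uses of (10) and one of (9) give

$$
\Phi(\mu_{v_1}^+-\mu_v^+)\le(12+12+24+8)\Gamma^2\epsilon2^h
$$

in each track. The middle terms of $D_{v_0}+D_{v_1}$ cancel, so

$$
D_{v_0}+D_{v_1}\le D_v+112\Gamma^2\epsilon2^h.
$$

Substitution in (5) gives $w_{v_0}+w_{v_1}\le w_v$.

On a cell, apply (4) to the exact runs from $\mu_b$ and $\mu'_b$, with $S=2$, $R=\Lambda_1+2$, and $\kappa=4\eta$. Together with Lemma 2, this gives $|Y_b-Y'_b|\le RD_b+C\epsilon$. Finally, $w_b\ge\max\{D_b,\epsilon\}$. □

**Proof of the upper bound in Theorem 1(a).** Condition on the tracks, and let $\bar Y^\ell$ be the average of $Y_b^\ell$ over all cells. Each level-$\ell$ record has mean $\bar Y^\ell-\bar Y^{\ell-1}$.

By Lemma 3, a descent from $v$ reaches $b$ with probability at least $w_b/w_v$. The record therefore has absolute value at most $Cw_v2^{-h}$. If $h=\ell-1$, use $D_v\le2\Gamma\Lambda_1$. If $h=H$, both tracks start from zero, so $D_v\le0$. In either case the record is bounded by $C\ell2^{-\ell}$.

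The sum of the level averages has mean $\bar Y^J$ and variance at most

$$
\sum_{\ell=1}^J\frac{C\ell^24^{-\ell}}{4^{J-\ell}}\le CJ^34^{-J}.
$$

Next apply Lemma 3 to level $J$ and the true trajectory. Sum over the cells below each node of height $\min\{J,H\}$. The same bound on weights shows that $\bar Y^J$ is within $CJ2^{-J}$ of the true padded average.

A level-$\ell$ record needs $O(\ell)$ calls, each using $O(J4^\ell)$ audits. In total there are $O(4^J)$ calls and at most $CJ^34^J$ audits. The real and modified algorithms differ with probability $O(2^{-J})$. The expected error is therefore $O(J^{3/2}2^{-J})$.

Choose the largest $J$ with $CJ^34^J\le n$ and $2^{-J}\ge\eta$. Then $J\le C\log(2n)$ and $2^{-J}\le C(\eta+J^{3/2}n^{-1/2})$, which proves the bound. If no $J\ge1$ qualifies, the bound is trivial. □

## D UPPER BOUND FOR ARBITRARY DIRECTIONS

We may assume $\eta T/\sqrt n\le1$. Let $f_t(\lambda)=\max_{\mathcal M_t}(r-\lambda^\top g)$. This function is 1-Lipschitz, and $|f_t(\lambda)|\le1+\|\lambda\|$.

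We have $r_t=f_t(\lambda_t)+\lambda_t^\top g_t$. Also $\|\lambda_{t+1}\|^2=\|\lambda_t+\eta g_t\|^2-\|o_t\|^2$, with $\|o_t\|\le\eta\|g_t\|$. Telescoping gives

$$
\Big|\bar V-\frac1T\sum_tf_t(\lambda_t)-\frac{\|\lambda_{T+1}\|^2}{2\eta T}\Big|\le\frac\eta2.
\tag{11}
$$

Audit rounds independently with probability $p=n/(2T)$. Run CVQ on them from zero with stepsize $\eta/p$. By (7) and nonexpansiveness of projection,

$$
\mathbb E\|d_{t+1}\|^2\le\mathbb E\|d_t\|^2+4\eta^2/p.
$$

Hence $\mathbb E\|d_t\|^2\le8(\eta T)^2/n$ and $\mathbb E\|\lambda'_t\|^2\le C$. Return the following quantity, clipped to $[0,1]$:

$$
\frac1{pT}\sum_t\chi_tf_t(\lambda'_t)+\frac{\|\lambda'_{T+1}\|^2}{2\eta T}.
$$

The sampling error in the first term is a martingale sum with second moment at most $C/n$. Replacing $\lambda$ by $\lambda'$ in (11) costs at most $C\eta T/\sqrt n$ in expectation. Abort if more than $n$ audits are requested, which has probability at most $e^{-n/6}$. Since $\eta T\ge1$ and $n\le T$, every error term is $O(\eta T/\sqrt n)$. □

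## E LOWER BOUNDS FOR LINEAR PRICES

We use Le Cam's two-point bound. Suppose two priors on admissible instances have constant values $V_0$ and $V_1$. If every auditor's transcript laws are within total variation $1/2$, then $\mathfrak E\ge|V_0-V_1|/4$. The range $C/T\le\eta\le c$ lets us assume that $T$ and $\eta T$ are large.

### E.1 Hiding an Offset

**Lemma 4 (Hidden imbalance).** *Let $T$ be large, $1\le n\le T/4$, and $m=2\lceil T/4\rceil$. There are an integer $k\ge cT/\sqrt n$ and two distributions on $\{-1,1\}^m$ with the following properties. Their strings sum to $0$ and $2k$, respectively. All partial sums have absolute value at most $Ck$. Any $n$ adaptive queries give transcript laws within total variation $1/2$. The constants are absolute.*

*Proof.* Put $k=\lfloor c_0m/\sqrt n\rfloor$ for a small $c_0\le1/4$. Arrange $m/2$ or $m/2+k$ plus signs uniformly at random. Queries at new positions are draws without replacement. We may assume there are exactly $n$ of them, and their number of plus signs is a sufficient statistic.

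Changing one sign from minus to plus affects this count only when that sign is drawn, which has probability $n/m$. Given that event, the change shifts a hypergeometric variable by one. That variable is unimodal, so its total variation distance from its shift equals its largest atom. Stirling's formula bounds this atom by $C/\sqrt n$, because $n\le m/2$ and the fraction of plus signs is bounded away from zero and one. After $k$ changes, the total distance is at most $Ck\sqrt n/m\le1/4$.

Let $S_j$ denote a partial sum. The process $(S_j-jS_m/m)/(m-j)$ is a martingale. Apply Doob's inequality to the first half of the string and of its reversal. This gives $\mathbb E\max_j|S_j-jS_m/m|^2\le16m$.

With probability at least $7/8$, all partial sums are therefore bounded by $2k+12\sqrt m\le Ck$. Conditioning both distributions on this event adds at most $1/4$ to their distance. □

Encode the signs as rewards $1/2$ and $1$ in singleton menus with zero pressure. The values differ by $k/(2T)$, so $\mathfrak E\ge c/\sqrt n$.

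For the other bounds, set $\theta=1/(64\sqrt K)$ and $\lambda^B=4\theta\mathbf 1$. Every price within $2\theta$ of $\lambda^B$ is positive and has norm at most $1/8$. A *transport round* has the singleton menu $\{(3/4,g)\}$. It shifts both possible runs by $\eta g$ and gives them equal reward.

Fix a unit vector $\xi$ and any

$$
0<\rho\le\rho_*:=c\min\{1,\eta T/\sqrt n\}.
$$

Transport the price from zero to $\lambda^B$. Then encode the hidden signs as transport rounds with pressures $\pm\rho\xi/(2k\eta)$. For small enough $c$, these pressures have norm at most one and the price stays within $\theta$ of $\lambda^B$.

The two priors end at exactly $\lambda^B$ and $\lambda^B+\rho\xi$. At least $T/4$ rounds remain. We use the same deterministic suffix under both priors, so auditing it reveals nothing.

### E.2 Converting the Offset into Reward

Suppose the two runs are at $\lambda$ and $\lambda+d$. For $u\in\mathcal U$ with $u^\top d>0$ and $0<h\le\eta$, the *exchange round* $(u,h)$ offers

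$$
\Big(\frac34,\ 0\Big)
\qquad\text{and}\qquad
\Big(\frac34-\frac h\eta u^\top(\lambda+d/2),\ -\frac h\eta u\Big).
$$

At price $x$, the second score exceeds the first by $(h/\eta)u^\top(x-\lambda-d/2)$. Thus the first run strictly prefers the first pair, and the second run strictly prefers the second. The offset becomes $d-hu$. The first run's reward minus the second's is at least $(h/\eta)u^\top\lambda$.

Choose $u_0\in\mathcal U$ and put $\lambda^A=\lambda^B+\theta u_0$. A *cycle* transports the first run to $\lambda^A$, performs exchanges, returns it to $\lambda^B$, and performs further exchanges. Summing over all cycles gives

$$
\eta T(V_0-V_1)\ \ge\ \theta\sum_{\text{exchanges at }A}h\,u_0^\top u
+(\lambda^B)^\top(d_{\rm start}-d_{\rm end}).
\tag{12}
$$

Each construction below keeps $\|d\|\le\rho\le\theta$ and uses $O(1/\eta)$ rounds per cycle. All rewards lie in $[1/2,1]$, and the instances are admissible. We run $\lfloor c_1\eta T\rfloor$ cycles for a small constant $c_1\le1/2$, and fill the remaining rounds with zero-pressure transports.

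A zero-reward fallback has score at most $1/8$ at every visited price. Adding one would therefore change neither run.

### E.3 The Three Constructions

**The stepsize floor in (a).** Plant $d=\eta u_0/2$. This is allowed because $\eta$ is small and $T/\sqrt n\ge2\sqrt T$ is large. Use the exchange $(u_0,\eta)$ at $A$ and $(-u_0,\eta)$ at $B$. Each cycle restores the offset and contributes $\theta\eta$ to (12). Thus $V_0-V_1\ge c\eta$. □

**An arc, for (b).** Shorten the arc so that its endpoints $u_0,u_1$ are distinct and $u_0^\top u\ge1/2$ along it. Put

$$
\omega=\|u_1-u_0\|/2,
\qquad
\xi=(u_1-u_0)/(2\omega).
$$

Then $u_1^\top\xi=\omega=-u_0^\top\xi$. Plant $\rho\xi$ with $\rho=\rho_*$. Set $N=\lceil\omega\rho/(2\eta)\rceil$ and $h=\omega\rho/(2N)$.

Whenever $\|d-\rho\xi\|\le\omega\rho/2$, we have $u_1^\top d\ge\omega\rho/2$ and $u_0^\top d<0$. By continuity, some $u$ on the arc satisfies $u^\top d=h/2$. The exchange $(u,h)$ then reflects $d$ in $u^\perp$ and preserves its norm.

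Perform $N$ such exchanges at $A$. Their total length is $\omega\rho/2$, so the required condition persists. At $B$, undo them in reverse order using $(-u,h)$. These exchanges are valid because each reflected offset has $(-u)^\top d=h/2>0$.

Every cycle restores the offset and contributes at least $\theta\omega\rho/4$ to (12). Hence $V_0-V_1\ge c\rho_*$. □

**An infinite set, for (c).** By compactness, $\mathcal U$ contains pairs $u_0,u_1$ at arbitrarily small angles $\alpha>0$. Set $n=\lfloor\alpha^{-4}\rfloor$, $T=4n$, and $\eta=T^{-1/2}$. Then $\rho=\rho_*$ is a constant independent of $\alpha$.

Plant an offset of norm $\rho$ in the plane of $u_0,u_1$, with $u_0^\top d=0$ and $u_1^\top d>0$. At $A$, use exchanges along $u_1$ to project $d$ onto $u_1^\perp$. At $B$, use exchanges along $-u_0$ to project it onto $u_0^\perp$.

A cycle multiplies $d$ by $\cos^2\alpha$ and contributes $\theta\|d\|\sin\alpha\cos\alpha$ to (12). The number of cycles is between $c\alpha^{-2}$ and $\alpha^{-2}$, so $\|d\|\ge\rho/4$ throughout. The right side of (12) is therefore at least $c\rho/\alpha-\rho/8$.

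Since $\eta T\le2\alpha^{-2}$, for small $\alpha$ we obtain $V_0-V_1\ge c\alpha\ge cT^{-1/4}$. This completes the proof of Theorem 1. □

## F PROOF FOR NONLINEAR PRICES

If $\psi(x)=\beta x$, the scaled prices $\beta\lambda_t$ follow (1) with stepsize $\beta\eta$. The exchange directions are finite, so Theorem 1(a) applies.

Otherwise choose $x,y\in(0,1)$ with $\psi'(x)>\psi'(y)$. Strict monotonicity gives $\psi(x)\ne\psi(y)$. There is $\omega\in(0,1/4)$ such that, for all sufficiently small $\rho>0$ and all $0\le s\le(1/2+\omega)\rho$,

$$
D(s):=[\psi(x+\rho-s)-\psi(x)]-[\psi(y+s)-\psi(y)]>0.
\tag{13}
$$

**Transport and planting.** Offer only edge $e$, with reward one and replenishment $(1/2-\gamma)\mathbf e_e$, where $|\gamma|\le1/6$. Both runs strictly prefer this edge to fallback, and both move by $\eta\gamma\mathbf e_e$.

As in Appendix E.1, these rounds let us hide whether the state is $(x,y)$ or $(x+\rho,y)$, where $\rho=c\min\{1,\eta T/\sqrt n\}$. In the stated parameter range, we may assume $\rho\ge2\eta$.

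**Exchange.** Suppose the first run is at $(x,y)$ and the offset is $(\rho-s,s)$, with $s$ in the range of (13). Offer both edges, with replenishment $\mathbf e_1/2$ and rewards

$$
r_1=\frac14+\frac{\psi(x)}2+\frac{D(s)}4,
\qquad
r_2=\frac14+\frac{\psi(y)}2.
$$

The first run prefers edge 1 by $D(s)/4$. The second prefers edge 2 by the same amount. For small $\rho$, both choices beat fallback. The first run stays in place, while $s$ increases by $\eta/2$.

The reward difference is $(\psi(x)-\psi(y))/2+D(s)/4$. For small $\rho$, it has the sign of $\psi(x)-\psi(y)$ and magnitude at least $|\psi(x)-\psi(y)|/4$.

At the mirrored state $(y,x)$, interchange the roles of the edges. This round is valid when $(1/2-\omega)\rho\le s\le\rho$. It decreases $s$ by $\eta/2$, and its reward difference has the *same* sign and magnitude bound.

**Cycles.** At $(x,y)$, exchange until $s>(1/2+\omega)\rho$. Transport to $(y,x)$, exchange until $s<(1/2-\omega)\rho$, and transport back. Because $\eta\le\rho/2$, we always have $0\le s\le\rho$. For small $\rho$, both runs remain in $[0,1]^2$.

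A cycle takes $O(1/\eta)$ rounds and contains at least $4\omega\rho/\eta$ exchanges. Running $\Theta(\eta T)$ cycles separates the average rewards by at least $c\rho$. Le Cam's bound proves Theorem 2. □
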